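# Detection limits of slowly varying Bayesian rate estimators for exogenous and endogenous fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian estimator of an event rate may return a constant even though the rate fluctuates. The threshold for this failure is the same for a Brownian prior and an optimized histogram, and it has been proposed to be independent of the method. Here we determine how far this holds for slowly varying Markov priors. We keep the exact Poisson likelihood, confine the rate to a bounded range, and send the speed of the prior to zero after taking an infinitely long record. The events are assumed to satisfy exponential-moment and central-limit conditions, which we verify for Hawkes processes with several types of Markov input. We find a sharp limit common to nondegenerate diffusive, drifting and switching priors. None of them improves on the constant rate if a Cramér exponent of the series exceeds $1/2$, and a two-state prior does so if the exponent is below $1/2$. For Poisson events driven by a telegraph input, this limit is exactly the proposed one. For self-excitation the proposal fails: the critical reproduction ratio $1-1/\sqrt2$ holds for pure diffusion priors, but two-state priors have smaller thresholds, which can be arbitrarily close to zero. We also obtain a non-sharp undetectable phase that is uniform over all slow Lévy priors.

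## I. Introduction

The rate of a chain of events may fluctuate because the environment changes, or because events induce further events. A single record does not always reveal such fluctuation to a smoothing method. Suppose that events are drawn independently from a rate with mean $\mu$ and autocovariance $\sigma^2e^{-|t|/\tau}$. The optimal bin size of a histogram then diverges [1] if

$$
\sigma^2\tau/\mu<1/2. \tag{1}
$$

A quadratic path-integral calculation gives the same condition for the empirical Bayes estimator with a Brownian prior [2]. For the self-exciting Hawkes process [3], the two methods begin to report fluctuation at the reproduction ratio [4]

$$
\alpha=1-1/\sqrt2 . \tag{2}
$$

Both thresholds occur where the long-time Fano factor equals two.

Shintani and Shinomoto [5] compared these methods with a numerically fitted hidden Markov model, and Eq. (1) has since been used as a theoretical detection limit [6]. Koyama and Shinomoto [7] placed both thresholds in one phase diagram. They took the agreement between the methods as evidence that the limit does not depend on the estimator.

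The histogram and Brownian calculations, however, both reduce to second moments. A prior that allows jumps responds to rare bursts, whose frequency is not determined by second moments. There is no evident reason for it to obey the same limit.

In the present study, we examine the stability of the constant solution for broad classes of Markov priors, without expanding the likelihood. We identify a limit common to these classes and show that it is attained. We then evaluate it for exogenous and endogenous fluctuation, and find that Eq. (1) survives while Eq. (2) does not. All results concern slowly varying priors with a bounded range of rates. The proofs are given in the Appendices.

## II. Methods

### A. Series of events

Let $N$ be a stationary point process, with the unit of time chosen so that its mean rate is one. Put $dY=dN-dt$, and write $Y(f)=\int f\,dY$ and $Y_t=Y((0,t])$. Averaging over the events is denoted by $\mathbb E$.

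We call the series *regular* if there is an open interval $\mathcal O\ni0$ with the following properties.

- **(R1)** The limit $\Gamma(u)=\lim_{T\to\infty}T^{-1}\log\mathbb E e^{uY_T}$ is finite and $C^2$ on $\mathcal O$, and $|\Gamma'|\to\infty$ at any finite end of $\mathcal O$. The Fano factor $F=\Gamma''(0)$ is positive.
- **(R2)** For every compactly supported step function $f$ with values in $\mathcal O$, we have $\log\mathbb E e^{Y(f)}\le\int\Gamma(f(t))\,dt$.
- **(R3)** The finite-dimensional distributions of $Y_{Tt}/\sqrt T$ converge to those of a Brownian motion with variance $F$ per unit time.

Our main example is the inhomogeneous Hawkes process of Ref. [7], whose intensity is

$$
\nu(t)+\alpha\sum_{t_i<t}\phi(t-t_i),\qquad 0\le\alpha<1. \tag{3}
$$

Here $\phi$ is any probability density on $(0,\infty)$ with finite mean. The input $\nu\ge0$ is stationary and has positive mean.

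**Proposition 1.** *Let $\nu$ be a function of a finite irreducible reversible Markov chain, or the positive part of an Ornstein–Uhlenbeck process. Then the stationary process (3) is regular, with*

$$
\Gamma(u)=\Lambda(g(u)-1)-u. \tag{4}
$$

*Here $\Lambda(v)=\lim T^{-1}\log\mathbb E\exp(v\int_0^T\nu)$, and $g(u)\in(0,1/\alpha)$ solves $\log g-\alpha(g-1)=u$. The interval $\mathcal O$ is $(-\infty,\alpha-1-\log\alpha)$, or $\mathbb R$ if $\alpha=0$.*

### B. The Bayesian rate estimator with a Markov prior

The estimator fits a Poisson process of rate $e^{X_t}$, where $X_t\in I=[x_-,x_+]$ and $x_-<0<x_+$. Its log likelihood on an interval $J$, relative to the best constant rate, is

$$
\ell_J(X)=\int_JX\,dY-\int_JV(X_t)\,dt,\qquad V(x)=e^x-1-x. \tag{5}
$$

The prior is a càdlàg strong Markov process on a set $\mathcal X\subset I$, solving the martingale problem for a generator $\gamma\mathcal L$. Its initial law has $0$ in its support. The speed $\gamma$ corresponds to the square of the hyperparameter of Ref. [7].

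With $\mathsf E$ denoting the prior average, we define

$$
Z_T=\mathsf E\,e^{\ell_{(0,T]}(X)},\qquad G(\gamma)=\lim_{T\to\infty}\frac1T\,\mathbb E\log Z_T. \tag{6}
$$

Thus $-G$ is the free energy measured from that of the constant rate. Every statement about $G$ holds for both the upper and the lower limit in Eq. (6).

We say that a prior *misses* the fluctuation if $G(\gamma)<0$ for all sufficiently small $\gamma>0$. It *detects* the fluctuation if $G(\gamma)>0$ for all sufficiently small $\gamma>0$. We consider three classes of priors.

**Diffusive priors** have

$$
\mathcal Lf=\tfrac12s(x)^2f''+\beta(x)f'+\int\big[f(x')-f(x)-(x'-x)f'(x)\big]K(x,dx').
$$

The functions $s$, $\beta$ and $\int(x'-x)^2K(x,dx')$ are bounded, and

$$
\sup_x\int_{|x'-x|\le\delta}(x'-x)^2K(x,dx')\to0\qquad(\delta\to0).
$$

The function $s$ is continuous at $0$, with $s_0=s(0)>0$.

**Drifting priors** have

$$
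\mathcal Lf=\beta(x)f'+\int[f(x')-f(x)]K(x,dx').
$$

The drift $\beta$ and the jump rate $q(x)=K(x,\mathcal X)$ are bounded, and $\beta$ is continuous and nonzero at $0$. In these two classes, $\mathcal X$ contains a neighborhood of $0$.

**Switching priors** have the same form with $\beta=0$. We require $q\le q_1$ everywhere, $q\ge q_0>0$ near $0$, and

$$
\bar q(\epsilon):=\sup_{|x|\le\epsilon}K(x,[-\epsilon,\epsilon])\to0\qquad(\epsilon\to0).
$$

We single out two kinds of switching prior. A *finite-state prior*, or hidden Markov model, has a finite $\mathcal X\ni0$ and positive rates between distinct states. A *change-point prior* has $\mathcal X=I$, and $K(x,dx')$ has a density bounded above and away from zero.

Lévy priors enter through a link $\chi:\mathbb R\to I$. We take $\chi$ strictly increasing and $C^2$, with bounded first two derivatives, $\chi(0)=0$ and $\chi'(0)>0$. Let $S$ be a nonconstant Lévy process. Then $X=\chi(S)$ belongs to one of the three classes if $S$ has a Brownian component or a finite jump rate.

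### C. An exponent for rare bursts

For $x\ne0$, define the Cramér exponent and its infimum by

$$
\theta(x)=\sup\{\theta>0:\ \theta x\in\mathcal O,\ \Gamma(\theta x)\le\theta V(x)\},\qquad \theta_*=\inf_{x\in I\setminus\{0\}}\theta(x). \tag{7}
$$

The set in braces is an interval, because $\Gamma$ is convex. For a homogeneous Poisson process, $\theta(x)=1$. In general $\theta(x)\to1/F$ as $x\to0$, and $0<\theta_*\le1/F$.

The function $[\Gamma(\theta x)-\theta V(x)]/x^2$ extends continuously to $x=0$. By compactness, $\theta_*>1/2$ whenever

$$
F<2,\qquad I/2\subset\mathcal O,\qquad \Gamma(x/2)<V(x)/2\quad\text{for } x\in I\setminus\{0\}. \tag{8}
$$

## III. Results

The series is assumed to be regular throughout.

### A. A limit common to the three classes

**Theorem 1.** *If $\theta_*>1/2$, every diffusive, drifting or switching prior misses the fluctuation. If $\theta_*<1/2$, a two-state prior detects it.*

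The next theorem shows how individual priors leave the undetectable phase.

**Theorem 2.** *As $\gamma\to0$, the following hold.*

*(a) Every diffusive prior satisfies*

$$
G(\gamma)\ge\Big[\frac{s_0(F-2)}4+o(1)\Big]\sqrt\gamma. \tag{9}
$$

*Equality holds if the prior has no jumps, or if $\theta_*>1/2$.*

*(b) If a finite-state prior has a level $x\neq0$ with $\theta(x)<1/2$, then $G(\gamma)\ge\gamma^{2\theta(x)+o(1)}$. Equality holds if $\theta(x)=\theta_*$.*

*(c) A change-point prior misses the fluctuation if $\theta_*>2/5$. If $\theta_*<2/5$, it detects it, and*

$$
G(\gamma)=\gamma^{4\theta_*/(2-\theta_*)+o(1)}. \tag{10}
$$

The value $1/2$ has a simple interpretation. A finite-state prior loses an amount of order $\gamma$ per unit time by remaining at the mean rate. Following a burst takes two jumps and costs a factor $\gamma^2$. Bursts strong enough to repay that cost arrive at a rate of about $\gamma^{2\theta}$, so the gain exceeds the loss when $2\theta<1$. A change-point prior must also land close to the mean after the burst, and this extra cost moves its threshold to $2/5$.

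As the range $I$ shrinks, $\theta_*$ tends to $1/F$. Diffusive and finite-state priors then reach the threshold $F=2$ by different mechanisms, whereas change-point priors need $F>5/2$.

### B. Exogenous fluctuation

Consider the telegraph input, which switches between $\mu\pm\sigma\ge0$ at rate $1/(2\tau)$. Its autocovariance is $\sigma^2e^{-|t|/\tau}$. We also consider the positive part of the Ornstein–Uhlenbeck process with mean $\mu$ and the same autocovariance.

**Corollary 1.** *Let $\alpha=0$, and let the range $I$ be arbitrary. For either input, if $\sigma^2\tau/\mu<1/2$, every prior in the three classes misses the fluctuation.*

*For the telegraph input this is sharp. If $\sigma^2\tau/\mu>1/2$, every diffusive prior detects the fluctuation. So does every finite-state prior with a nonzero level sufficiently close to $0$.*

The corollary requires neither a small amplitude nor many events per correlation time.

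With self-excitation added to the telegraph input, Eq. (4) gives

$$
F=\frac1{(1-\alpha)^2}+\frac{2\sigma^2\tau}{\mu(1-\alpha)}. \tag{11}
$$

The curve $F=2$ is where the slope at zero of the approximate free energy of the Bayesian rate estimator in Ref. [7] changes sign. By Theorem 2(a), it is the exact stability boundary for every diffusive prior without jumps.

### C. Endogenous fluctuation

Let $r=e^{x_+}>1$ be the largest rate admitted by the estimator, in units of the mean rate.

**Corollary 2.** *Let the input in Eq. (3) be constant. There is a number $\alpha_c(r)$, independent of $\phi$ and $x_-$, with the following properties.*

*(a) If $\alpha<\alpha_c(r)$, every prior in the three classes misses the fluctuation.*

*(b) If $\alpha>\alpha_c(r)$, every finite-state prior with the level $x_+$ detects it.*

*(c) We have $0<\alpha_c(r)<1-1/\sqrt2$. Moreover, $\alpha_c(r)\to1-1/\sqrt2$ as $r\to1$, and $\alpha_c(r)\to0$ as $r\to\infty$.*

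*(d) Let $z>1$ solve $z-1-\log z=(r-1-\log r)/2$. Then*

$$
\alpha_c(r)=1-\frac{r-1}{2(z-1)} \tag{12}
$$

*whenever the right-hand side lies in $(0,1/z)$.*

For example, $\alpha_c(2)\approx0.243$ and $\alpha_c(10)\approx0.129$, compared with $1-1/\sqrt2\approx0.293$. For $\alpha_c(r)<\alpha<1-1/\sqrt2$, every diffusive prior without jumps misses the fluctuation, while a two-state prior detects it. The location of the bursting transition therefore depends on the estimator, even when the prior is arbitrarily slow.

### D. Arbitrary independent increments

Theorem 1 omits Lévy priors with infinitely many small jumps and no Brownian component, such as stable processes. The required slowness also depends on the prior. For sufficiently weak fluctuation, both restrictions can be removed.

Write $\mathsf E e^{i\xi(S_t-S_0)}=e^{-t\psi(\xi)}$ and $\psi^*(u)=\max_{|\xi|\le u}|\psi(\xi)|$. The speed is now included in $\psi$.

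**Theorem 3.** *There are $\epsilon,h_0>0$, depending only on $I$ and $\chi$, with the following property. Suppose that $I\subset\mathcal O$ and $\Gamma\le(1+\epsilon)V$ on $I$. Then $G<0$ for every Lévy prior $X=\chi(S)$ with $0<\psi^*(1)\le h_0$.*

The hypothesis holds for the series of Corollary 1 when $\sigma^2\tau/\mu$ is below a positive constant depending only on $I$ and $\chi$. We do not claim that this constant is sharp.

## IV. Discussion

Three lines of earlier work bear on these results.

The first is the detection limit itself [1,2,4–7]. Its analytical derivations concern histograms and Gaussian priors, the latter in a quadratic approximation. An early relative is Cox's result [8] that exponential smoothing of a first-order autoregression improves on the mean only when the lag-one correlation exceeds $1/3$. Theorem 2(a) justifies the quadratic calculation for general diffusive priors. Theorem 1 supplies a limit that also covers priors for which that calculation does not apply.

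The second concerns the random-field Ising chain. The evidence of a two-state prior is a product of random $2\times2$ matrices, and the exponent $2\theta$ is the singularity predicted by Derrida and Hilhorst [9]. Genovese, Giacomin and Greenblatt [10] proved it, including the prefactor, for a class of independent matrices. We claim no novelty for that exponent. The upper bound needed here allows dependent events, a continuum of levels accumulating at the mean, and motion between jumps. It draws on fractional moments of likelihood ratios [11] and on coarse graining in disordered systems [12].

The third asks whether the law of the events identifies their origin [13,14]. Petrillo [13] shows that a Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. Combined with Corollary 2, this shows that Corollary 1 cannot hold for arbitrary exogenous inputs. What matters is the tail of the fluctuation, which is sub-Gaussian for the inputs of Corollary 1.

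The limit we have found belongs to slow estimators and is not an information-theoretic impossibility. If the prior equals the law of a nonconstant input to a Poisson process, then $\mathbb E\log Z_T$ is a positive, superadditive relative entropy, so $G>0$. We have also treated the Bayesian rate estimator of Ref. [7], and not the decoder that fits $\alpha$ as well. It remains open whether $\theta_*>1/2$ suffices for every Lévy prior.

## Appendix A: Bounds on the marginal likelihood

Constants $c,C>0$ may change from line to line. They never depend on $\gamma$, $T$ or the number of jumps. On $I$ we have $cx^2\le V(x)\le Cx^2$, and $\sqrt V$ is Lipschitz. We write $\ell^\lambda$ for Eq. (5) with $V$ replaced by $\lambda V$.

### 1. Reduction to one block

Let $Z_T^x$ be the evidence with $X_0=x$. The Markov property and stationarity give, for every $T$,

$$
\frac1T\mathbb E\log\inf_{x\in\mathcal X_0}\mathsf E_x\big[e^{\ell_{(0,T]}};X_T\in\mathcal X_0\big]\le G\le\frac1T\mathbb E\log\sup_xZ_T^x. \tag{A1}
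$$

Here $\mathcal X_0$ is any set of positive initial probability. An incomplete last block is negligible, since $|\ell_J|\le C(N(J)+|J|)$.

Put $y^*=T^{-1/2}\sup_{t\le T}|Y_t|$. For $T\ge1$,

$$
\mathbb E e^{cy^*}\le2. \tag{A2}
$$

Indeed, (R2) bounds the exponential Orlicz norm of $Y(J)$ by $C\sqrt{|J|}$ when $|J|\ge1/2$. Bisect $(0,T]$ until the pieces have length at most one. The largest increment in generation $i$ has norm at most $C(i+1)2^{-i/2}\sqrt T$. Within a final piece, $Y$ stays within one of the range of its endpoint values, because $N$ is increasing. Summation over $i$ proves (A2).

The tail of the same sum gives tightness with continuous limits. Thus (R3) also holds as convergence of paths.

### 2. A fractional moment for step functions

Given $0=t_0<t_1<\dots<t_k<t_{k+1}=T$, put $J_j=(t_j,t_{j+1}]$. Let $L_j$ be the least member of $\{1,2,4,\dots\}$ that is at least $|J_j|$. Put

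$$
d_j=\min(L_{j-1},L_j),\qquad D_j=\max(L_{j-1},L_j).
$$

For a weight $w\ge0$, define

$$
\mathcal M(J)=\sup_{x\in I}e^{\ell_J^{1-\eta}(x)},\qquad
\Xi_k=\int\prod_{j=1}^kw(d_j,D_j)\prod_{j=0}^k\mathcal M(J_j)\,dt_1\cdots dt_k.
$$

**Lemma 1.** *Let $0<\theta<\theta'<\min(\theta_*,1)$. There are $\eta\in(0,1/4)$ and $C$, depending only on $I,\theta,\theta'$, such that for $T\ge1$ and $k\ge0$,*

$$
\mathbb E\,\Xi_k^\theta\le C(CW)^k,\qquad W=\sum_{1\le d\le D\le2T}w(d,D)^\theta d^{\theta-1/2}D^{1/2}. \tag{A3}
$$

*The sum runs over powers of two.*

*Proof.* Choose $\theta_1\in(\theta,\theta')$ with $1/p:=1/\theta-1/\theta_1\le1$. For fixed $t\in(0,1)$, the ratio $V(tx)/(tV(x))$ is less than one and tends to $t$ as $x\to0$. Hence there is $\eta\in(0,1/4)$ with

$$
\Gamma(\theta_1x)\le\theta'V(\theta_1x/\theta')\le\theta_1(1-3\eta)V(x),\qquad x\in I. \tag{A4}
$$

Also, $\Gamma(u)\le\theta'V(u/\theta')\le Cu^2$ for $|u|\le u_0:=\theta'\min(|x_-|,x_+)$.

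*Step 1: cells.* Fix $(L_0,\dots,L_k)$. A *cell* $\Omega$ is the set of time sequences with these $L_j$ for which each $t_j$ lies in a specified dyadic interval of length $d_j$. Its volume is at most $\prod d_j$.

Choosing the intervals from left to right leaves at most $4L_{j-1}/d_j$ possibilities at step $j$. Choosing them from right to left leaves at most $4L_j/d_j$. Taking the geometric mean, the number of cells is at most $4^k\prod(D_j/d_j)^{1/2}$.

Since $u\mapsto u^\theta$ is subadditive, it suffices to prove

$$
\mathbb E\Big(\int_\Omega\prod_j\mathcal M(J_j)\,dt\Big)^\theta\le C^{k+1}|\Omega|^\theta. \tag{A5}
$$

The remaining sum over $(L_j)$ is then at most $(8W)^k$.

*Step 2: levels.* Divide $I$ into $\lceil\sqrt{L_j}\rceil$ equal pieces. Linear interpolation of $V$ on this grid has error at most $C/L_j$. Restricting the supremum in $\mathcal M(J_j)$ to the grid therefore loses at most a constant factor.

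We bound each supremum by a sum and fix grid levels $x_0,\dots,x_k$. Let $f_t$ equal $x_j$ on $J_j$. Put $e_j=1+L_jx_j^2$ and $z_j=x_j-x_{j-1}$.

*Step 3: subcells.* Call jump $j$ *fine* if $d_j\ge8$ and $|z_j|\le\min(1,u_0/p)$. For a fine jump, let $b_j$ be the largest power of two not exceeding $\min(d_j/8,z_j^{-2})$. Otherwise let $b_j=1$.

Subdivide $\Omega$ according to the dyadic interval $\Delta_j$ of length $b_j$ that contains $t_j$. Since

$$
d_j/b_j\le C(1+d_jz_j^2)\le Ce_{j-1}e_j,
$$

there are at most $C^k\prod e_j^2$ subcells.

Fix a nonempty subcell $\Omega'$ and a point $\hat t\in\Omega'$. Obtain $f_t^+$ from $f_t$ by raising it to $x_+$ on $\Delta_j\cap(0,T]$ for every jump that is not fine. Put $\hat f=f_{\hat t}^+$.

The interval $\Delta_j$ of a fine jump contains no other jump time. It is therefore disjoint from the other dyadic intervals $\Delta_i$. It follows that

$$
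\|f_t^+-\hat f\|_\infty\le u_0/p,\qquad \|f_t^+-\hat f\|_2^2\le k,\qquad \|f_t-\hat f\|_2^2\le Ck.
$$

Because $N$ is a positive measure, $Y(f_t)\le Y(f_t^+)+Ck$. Because $\sqrt V$ is Lipschitz, $\int V(f_t)\ge(1-\eta)\int V(\hat f)-Ck$. Consequently,

$$
\ell^{1-\eta}(f_t)\le\ell^{1-2\eta}(\hat f)+Y(f_t^+-\hat f)+Ck.
$$

*Step 4: averaging.* By (R2) and (A4),

$$
\mathbb E e^{\theta_1\ell^{1-2\eta}(\hat f)}\le e^{-\theta_1\eta\int V(\hat f)},\qquad \mathbb E e^{pY(f_t^+-\hat f)}\le C^k.
$$

Moreover, $|J_j|\ge(L_j-1)/2$ gives $\int V(\hat f)\ge c\sum e_j-C(k+1)$. Apply Hölder's inequality with exponents $\theta_1/\theta$ and $p/\theta$, and then Jensen's inequality to the integral over $t$. This gives

$$
\mathbb E\Big(\int_{\Omega'}e^{\ell^{1-\eta}(f_t)}dt\Big)^\theta\le C^{k+1}|\Omega|^\theta e^{-c\sum e_j}.
$$

Finally, the sum of $e_j^2e^{-ce_j}$ over the grid of $x_j$ is bounded independently of $L_j$. Summing over subcells and levels proves (A5). ∎

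When $CW\le1/2$, Jensen's inequality now gives

$$
\mathbb E\log\sum_{k\ge0}\Xi_k\le C. \tag{A6}
$$

For a constant weight $w=h$,

$$
W\le C(hT)^\theta\quad(\theta>1/2),\qquad W\le Ch^\theta\sqrt T\quad(\theta<1/2). \tag{A7}
$$

### 3. Motion between jumps

Designate some jumps of $X$ as *large*, according to the states before and after the jump. Let $U_t$ be $\sqrt T(X_t-X_0)$ with the large jumps removed.

**Lemma 2.** *Suppose that large jumps occur at rate at most $h$. Suppose also that $U$ is the sum of a drift and a martingale with jumps at most $\rho\le1$, and that the drift and the predictable quadratic variation have rates bounded by $C_1/T$. Then, with $w=h$,*

$$
\sup_x\mathsf E_x\big[e^{\ell^{1-\eta}_{(0,T]}};\ k\text{ large jumps}\big]\le e^R\,\Xi_k,\qquad R=CC_1(1+y^{*2})e^{2\rho y^*}. \tag{A8}
$$

*Proof.* Fix the events and an interval $J$. Let $B$ be $Y/\sqrt T$ minus its linear interpolation between the ends of $J$, so that $|B|\le2y^*$. Let $\bar x$ be the average of $X$ over $J$. Almost surely, $X$ does not jump at an event time.

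If $J$ contains no large jump, convexity of $V$ and integration by parts give

$$
\ell_J^{1-\eta}(X)\le\ell_J^{1-\eta}(\bar x)-\int_JB\,dU. \tag{A9}
$$

The function $B$ is deterministic under the prior. The exponential supermartingale inequality therefore bounds the mean of $\exp(-\int_JB\,dU)$ by $e^{R|J|/T}$. Thus an interval without large jumps contributes at most $\mathcal M(J)e^{R|J|/T}$, from any initial state.

Decompose the path at its large jumps, using the Markov property and the compensation formula. Each jump contributes at most $h\,dt_j$, which proves (A8). ∎

## Appendix B: Diffusive and drifting priors

### 1. Rescaling a diffusive prior

Fix $A$ and put $T=A/\sqrt\gamma$. Constants in this subsection may depend on $A$. The assumptions imply

$$
\omega(\delta):=\sup_x\int\min\{(x'-x)^2,\delta|x'-x|\}K(x,dx')\to0\qquad(\delta\to0),
$$

as is seen by splitting the integral at $|x'-x|=\sqrt\delta$.

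Put $\rho=\omega(T^{-1/2})^{1/3}+\gamma^{1/4}$, and call a jump large if it exceeds $\rho/\sqrt T$ in absolute value. Then $hT\le A^2\rho\to0$. The total drift of $U$ is $O(\rho)$, and its jumps contribute $O(\rho^3)$ to its predictable quadratic variation. Lemma 2 applies.

Write $\tilde X_u=\sqrt TX_{Tu}$ and $y_\gamma(u)=Y_{Tu}/\sqrt T$ for $u\in[0,1]$. By Skorokhod representation, we may assume that $y_\gamma$ converges uniformly to a Brownian motion $y$ with variance $F$. Fix such a sequence. In the absence of large jumps,

$$
\ell=\tilde X_0y_\gamma(1)+\int_0^1[y_\gamma(1)-y_\gamma(u)]\,dU_{Tu}-\int_0^1TV(\tilde X_u/\sqrt T)\,du.
$$

Suppose that $\tilde X_0\to x$. The martingale central limit theorem [15] states that martingales with vanishing jumps, whose predictable quadratic variations converge to $a^2u$, converge to $a$ times a standard Brownian motion. Hence $\tilde X$ converges in law to a Brownian motion started at $x$ with volatility $a=As_0$.

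The stochastic integral converges jointly with $\tilde X$. To see this, replace $y_\gamma$ by a smooth uniform approximation and integrate by parts. The error is small in $L^2$. By (A9), $e^\ell$ is bounded in $L^2$ on the event of no large jump. The contribution of that event therefore tends to

$$
Z_\infty^x=\mathsf E\exp\Big(\int_0^1\tilde X\,dy-\frac12\int_0^1\tilde X^2du\Big).
$$

If instead $|\tilde X_0|\to\infty$, then (A9) shows that $\ell\to-\infty$ in probability, and the contribution tends to zero. The supremum over initial states of this contribution thus converges to $\sup_xZ_\infty^x$.

If $\theta_*>1/2$, take $\theta\in(1/2,\min(\theta_*,1))$ in Lemmas 1 and 2. Paths with large jumps contribute at most $e^R\sum_{k\ge1}\Xi_k$, which tends to zero in probability because $hT\to0$. If $K=0$, there are no such paths. In both cases $(\log\sup_xZ_T^x)^+$ is uniformly integrable, by (A2), (A3) and (A8). Hence

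$$
\limsup_{\gamma\to0}TG\le\mathbb E\log\sup_xZ_\infty^x. \tag{B1}
$$

For the lower bound, discard the paths with large jumps and use (A1) with $\mathcal X_0=\{|\tilde X|\le\sqrt a\}$. From any point of $\mathcal X_0$, with probability at least $c$, the path has no large jump, stays in $|\tilde X|\le2\sqrt a$, and ends in $\mathcal X_0$. Jensen's inequality on this event bounds the logarithm in (A1) from below by $-C(1+y^*)$. The same convergence argument and Fatou's lemma give

$$
\liminf_{\gamma\to0}TG\ge\mathbb E\log\inf_{|x|\le\sqrt a}Z_\infty^x\big[|\tilde X_1|\le\sqrt a\big]. \tag{B2}
$$

The bracket restricts the average to the indicated paths. No condition on $\theta_*$ was used for (B2).

### 2. The Gaussian integral

Under the weight $\exp(-\frac12\int\tilde X^2)$, the limiting path is Gaussian with mean $xm(u)$ and covariance $\mathcal C$, where

$$
m(u)=\frac{\cosh a(1-u)}{\cosh a},\qquad \mathcal C(u,v)=\frac{a\sinh(au)\cosh a(1-v)}{\cosh a}\quad(u\le v).
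$$

Gaussian integration gives

$$
\log Z_\infty^x=-\frac12\log\cosh a-\frac{x^2\tanh a}{2a}+x\int m\,dy+\frac12\iint\mathcal C\,dy\,dy,
$$

with the integrals defined by integration by parts. The last term has mean

$$
\frac F2\int_0^1\mathcal C(u,u)\,du=\frac{Fa\tanh a}4.
$$

Since $\int m^2=O(1/a)$, the terms containing $x$ have mean $O(1)$ as $a\to\infty$. This holds whether they are maximized over all $x$ or minimized over $|x|\le\sqrt a$.

Under the full weight, $\tilde X_1$ is Gaussian with variance $a\tanh a$ and mean $x/\cosh a+\int\mathcal C(u,1)\,dy$. The supremum of the squared mean over $|x|\le\sqrt a$ has expectation $O(a)$. The restriction in (B2) therefore costs $O(1)$ as well.

Both (B1) and (B2) have right-hand side $a(F-2)/4+O(1)$. Dividing by $A$ and letting $A\to\infty$ proves Theorem 2(a). Since $\theta_*>1/2$ implies $F<2$, it also proves Theorem 1 for diffusive priors.

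### 3. Drifting priors

Let $\theta_*>1/2$, take $T=A\gamma^{-2/3}$, and call every jump large. Then $hT\to0$, and the proof of (B1) applies. The limiting path is now $x+au$, with $a=A^{3/2}\beta(0)$. Writing it as $x'+a(u-\frac12)$ gives

$$
\mathbb E\log\sup_xZ_\infty^x=\frac F2-\frac{a^2}{24}.
$$

This is negative for large $A$, which proves Theorem 1 for drifting priors.

## Appendix C: Switching priors

### 1. Upper bounds

Summing over the jumps gives, with $x_0=x$,

$$
Z_T^x=\sum_{k\ge0}\gamma^k\int dt\int\prod_{j=1}^kK(x_{j-1},dx_j)\prod_{j=0}^ke^{\ell_{J_j}(x_j)-\gamma q(x_j)|J_j|}. \tag{C1}
$$

*The case $\theta_*>1/2$.* Fix $\theta\in(1/2,\min(\theta_*,1))$ and a small $\epsilon$. Call a segment *near* if $|x_j|\le\epsilon$, and *far* otherwise.

The exponential factor of a near segment is at most $e^{-\gamma q_0|J|}\mathcal M(J)$. For small $\gamma$, a far segment obeys the same bound with an additional factor $e^{-2c_\epsilon|J|}$, because $\ell_J(x)=\ell_J^{1-\eta}(x)-\eta|J|V(x)$. Assign $e^{-c_\epsilon|J|}$ to each jump adjacent to it.

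A jump between near segments has total weight at most $\gamma\bar q(\epsilon)$. There are $2^k$ patterns of near and far segments. Hence $Z_T^x\le e^{-\gamma q_0T}\sum_k\Xi_k$, with

$$
w(d,D)=2\gamma\big[\bar q(\epsilon)+q_1e^{-c_\epsilon(d-1)/2}\big].
$$

For $T=A/\gamma$ this gives

$$
W\le C(A\bar q(\epsilon))^\theta+C_\epsilon\sqrt A\,\gamma^{\theta-1/2}.
$$

Given $A$, choose $\epsilon$ and then $\gamma$ small enough for (A6) to apply. We obtain $G\le-q_0\gamma+C\gamma/A$, where $C$ does not depend on $A$. Taking $A$ large completes the first assertion of Theorem 1.

*The case $\theta_*<1/2$.* For any $\theta<\theta_*$, use $w=\gamma q_1$ and $T=c\gamma^{-2\theta}$. Equations (A1), (A6) and (A7) give $G\le C\gamma^{2\theta}$. This is the upper bound in Theorem 2(b).

*Change-point priors.* Here $q\ge q_0$ everywhere, and

$$
\int K(x,dx')e^{\ell_{J_j}(x')}\le C\mathcal M(J_j)\int_Ie^{-\eta|J_j|V(x')}dx'\le C\mathcal M(J_j)L_j^{-1/2}.
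$$

Also,

$$
\prod_{j=1}^kL_j^{-1/2}=(L_0/L_k)^{1/4}\prod_{j=1}^k(d_jD_j)^{-1/4}.
$$

Thus $Z_T^x\le(2T)^{1/4}e^{-\gamma q_0T}\sum_k\Xi_k$, with $w=C\gamma(dD)^{-1/4}$.

For $\theta<\min(\theta_*,1/2)$, we have $W\le C\gamma^\theta T^{(2-\theta)/4}$. Choosing $T=c\gamma^{-4\theta/(2-\theta)}$ gives

$$
G\le-q_0\gamma+C\gamma^{4\theta/(2-\theta)}\log(1/\gamma).
$$

The exponent exceeds one exactly when $\theta>2/5$. This proves the upper bounds in Theorem 2(c).

### 2. Frequency of bursts

**Lemma 3.** *If $\theta>\theta(x)$, there is $v>0$ such that*

$$
\mathbb P\big(\ell_{(0,L]}(x)\ge vL\big)\ge e^{-\theta vL}
$$

*for all large $L$. The same holds for every level sufficiently close to $x$.*

*Proof.* Fix $u\in\mathcal O$ and tilt the law by $e^{uY_L}$. By (R1) and Chernoff's inequality, $Y_L/L\to\Gamma'(u)$ in probability under the tilted law. Undoing the tilt gives, for every $\delta>0$,

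$$
\liminf_{L\to\infty}\frac1L\log\mathbb P\big(|Y_L/L-\Gamma'(u)|<\delta\big)\ge-[u\Gamma'(u)-\Gamma(u)].
$$

It suffices to find $u$ for which $v_0=x\Gamma'(u)-V(x)$ is positive and $u\Gamma'(u)-\Gamma(u)<\theta v_0$. We can then take $v$ slightly below $v_0$.

If $\theta(x)x\in\mathcal O$, take $u=\theta(x)x$. The convex function $t\mapsto\Gamma(tx)-tV(x)$ starts at zero with negative slope and vanishes again at $\theta(x)$. Its slope $v_0$ there is positive, and $u\Gamma'(u)-\Gamma(u)=\theta(x)v_0$.

Otherwise $\theta(x)x$ is an end of $\mathcal O$. As $u$ approaches it, $x\Gamma'(u)\to\infty$. Since $\Gamma\ge0$, the upper limit of $[u\Gamma'(u)-\Gamma(u)]/v_0$ is at most $\theta(x)$. ∎

### 3. Lower bounds

Put $\iota=0$ for a finite-state prior and $\iota=1$ for a change-point prior. Take a level $x\in\mathcal X$, an exponent $\theta$ and a number $v$ as in Lemma 3. For a change-point prior, the lemma lets us take $x$ in the interior of $I$.

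Suppose that $b\in(0,1)$ satisfies $b>\theta(2+\iota b/2)$. Choose $m$ with $2+\iota b/2<m<b/\theta$, and put $L=(m/v)\log(1/\gamma)$.

After an initial unit interval, divide time into slots. Each consists of a core of length $L$ and two margins of length one. Call a slot *hot* if $\ell_{\rm core}(x)\ge m\log(1/\gamma)$. Each slot is hot with probability at least $\gamma^{\theta m}$. Let $n$ be the number of hot slots in $(0,T]$.

Retain only paths that remain at a base level, except for one excursion to a burst level in each hot slot. The levels and times are restricted as follows.

- For $\iota=0$, the base level is $0$ and the burst level is $x$.
- For $\iota=1$, each base level lies in $[-\gamma^{b/2},\gamma^{b/2}]$, and each burst level lies in $[x-1/L,x+1/L]$. The first base level is reached by a jump in the initial unit interval.
- If $x>0$, the two jumps of an excursion occur in the margins. If $x<0$, they occur in the first and last unit intervals of the core.

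Let $\mathsf Q$ choose these times and levels independently and uniformly. The prior dominates

$$
c_\gamma e^{-\gamma q_1T}\big(c\gamma^{2+\iota b/2}/L\big)^n\,\mathsf Q,
$$

where $c_\gamma>0$ accounts for the initial interval.

Let $f$ equal $x$ on the hot cores and zero elsewhere. After the initial interval, the mean path $\bar f$ under $\mathsf Q$ satisfies $\bar f\ge f$ and $\int(\bar f-f)\le Cn$. Hence $Y(\bar f)\ge Y(f)-Cn$. The $\mathsf Q$-mean of $\int V(X)$ is at most $\int V(f)+Cn+C\gamma^bT$.

Jensen's inequality now gives, up to an integrable term independent of $T$,

$$
\log Z_T\ge n\big[(m-2-\iota b/2)\log(1/\gamma)-\log L-C\big]-C\gamma^bT.
$$

For small $\gamma$ the bracket exceeds one. Taking expectations, which requires no independence between slots, we find

$$
G\ge\frac{\gamma^{\theta m}}{L+2}-C\gamma^b\ge\gamma^b.
$$

The condition on $b$ is $4\theta/(2-\iota\theta)<b<1$. Let $\theta$ decrease to $\theta(x)$ for a finite-state prior, and to $\theta_*$ for a change-point prior. This completes Theorem 2.

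If $\theta_*<1/2$, choose $x\in I$ with $\theta(x)<1/2$ and use the two states $\{0,x\}$. This proves the second assertion of Theorem 1.

## Appendix D: Lévy priors

We prove Theorem 3. All constants here depend only on $I$ and $\chi$. Let $G_\lambda$ be the upper limit in Eq. (6) with $\ell^\lambda$ in place of $\ell$. By Hölder's inequality, $G_\lambda$ is convex in $\lambda$. We bound it on both sides of $\lambda=1$.

### 1. The bound below one

For small $\epsilon$, we have $\Gamma(0.9x)\le(1+\epsilon)V(0.9x)\le0.9V(x)$ on $I$. Lemma 1 thus applies with $\theta=0.6$ and $\theta'=0.8$, and the constant in (A2) is uniform.

Let $\Pi$ be the Lévy measure of $S$, $s^2$ its Gaussian variance, and $\beta_\delta$ its drift for truncation at $\delta$. The function used by Pruitt [16] satisfies

$$
\Pi(|z|>\delta)+\delta^{-2}\Big(s^2+\int_{|z|\le\delta}z^2\,\Pi(dz)\Big)+\delta^{-1}|\beta_\delta|\le C\psi^*(1/\delta).
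$$

The first two terms are bounded by averaging $\operatorname{Re}\psi$ over $[0,1/\delta]$. The last is then bounded using $\operatorname{Im}\psi(1/\delta)$.

For a small constant $c_0$, choose $T$ by continuity so that

$$
T\psi^*(1/\delta)=c_0,\qquad \delta=c_0/\sqrt T.
$$

Since $\sqrt{|\psi|}$ is subadditive, $\psi^*(u)\le(1+u)^2\psi^*(1)$. Thus $T\to\infty$ uniformly as $h_0\to0$.

Call a jump of $X=\chi(S)$ large when $|\Delta S|>\delta$. By Itô's formula, Lemma 2 applies with $hT\le Cc_0$, $\rho\le Cc_0$ and $C_1\le C$. Fix $c_0$ small enough that (A6) holds and that (A2) gives $\mathbb ER\le C$. Then

$$
G_{1-\eta}\le C/T. \tag{D1}
$$

### 2. The bound above one

Condition (R2) extends to càdlàg paths by uniform approximation. It gives

$$
\mathbb E\,\mathsf E e^{\ell^{1+2\epsilon}}\le\mathsf E e^{-\epsilon\int V(X)}.
$$

Put $n=\lceil\epsilon^{-1/4}\rceil$, and choose $|\xi|\le1/\delta$ with $|\psi(\xi)|=c_0/T$. Subadditivity gives

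$$
t:=\frac1{2|\psi(\xi/n)|}\le t_1:=\frac{n^2T}{2c_0}.
$$

Since $|1-e^{-t\psi(\xi/n)}|\ge1/4$, we have $\mathsf E\min\{2,|S_t-S_0|/(n\delta)\}\ge1/4$. Hence $|S_t-S_0|>n\delta/8$ with probability at least $1/16$.

Take $h_0$ small enough that $n\delta\le1$. Let $\varphi$ be the fraction of $u\in[0,t_1]$ for which $|S_{u+t}-S_u|>n\delta/8$. At each such $u$, we have $V(X_u)+V(X_{u+t})\ge c(n\delta)^2$. Therefore

$$
\epsilon\int_0^{2t_1}V(X_u)\,du\ge c\epsilon n^2\delta^2t_1\varphi\ge c'\varphi.
$$

As $0\le\varphi\le1$ and $\mathsf E\varphi\ge1/16$, each block of length $2t_1$ contributes a factor at most $1-c$, from any initial state. Thus

$$
G_{1+2\epsilon}\le-c\sqrt\epsilon/T. \tag{D2}
$$

Interpolating between (D1) and (D2) gives

$$
G_1\le\frac{2C\epsilon-c\eta\sqrt\epsilon}{(\eta+2\epsilon)T}.
$$

Choose $\epsilon$ so that the numerator is negative, and then choose $h_0$. This proves Theorem 3.

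## Appendix E: Analysis of the Hawkes process

### 1. Regularity

We prove Proposition 1. The input is a function of a reversible Markov process with generator $\mathcal A$. By the Feynman–Kac formula, $\Lambda(v)$ is the largest eigenvalue of the self-adjoint operator $\mathcal A+v\nu$. For both kinds of input this eigenvalue is simple and isolated. Hence $\Lambda$ is analytic and convex, with $\Lambda'>0$.

The semigroup has $L^2$ norm $e^{t\Lambda(v)}$, the estimate used by Wu [17]. Multiplying such norms gives

$$
\log\mathbb E\exp\int v_t\nu_t\,dt\le\int\Lambda(v_t)\,dt \tag{E1}
$$

for step functions. Fatou's lemma extends this to bounded integrable $v$.

Given $\nu$, the events form independent families whose roots arrive at rate $\nu$ [3]. The size $M$ of a family has the Borel law, and $\mathbb Ee^{uM}=g(u)$; see also Ref. [18].

For $f$ as in (R2), let $Q(t)$ be the mean of $\exp\sum f(t_i)$ over a family rooted at $t$. Then $Q$ takes values in a compact subset of $(0,1/\alpha)$, and $Q-1$ is integrable. The branching property gives

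$$
\log Q=f+\alpha(\phi\star Q-1),\qquad (\phi\star Q)(t)=\int\phi(u)Q(t+u)\,du.
$$

By (E1), $\log\mathbb Ee^{N(f)}\le\int\Lambda(Q-1)$.

The function $\tilde\Gamma(u)=\Lambda(g(u)-1)$ is convex, and $f-g^{-1}(Q)=\alpha(Q-\phi\star Q)$. Its tangent inequality gives

$$
\tilde\Gamma(f)\ge\Lambda(Q-1)+\alpha\,\Phi'(Q)(Q-\phi\star Q),
$$

where $\Phi$ is the convex function with $\Phi'=\tilde\Gamma'\circ g^{-1}$ and $\Phi(1)=0$. The last term has nonnegative integral, because

$$
\Phi'(Q(t))[Q(t)-Q(t+u)]\ge\Phi(Q(t))-\Phi(Q(t+u)).
$$

This proves (R2) with the function (4).

Now take $f=u1_{(0,T]}$. Then $Q-1$ differs from $(g(u)-1)1_{(0,T]}$ only through families that straddle an endpoint. For a family of duration $D$, the corresponding root times have measure at most $\min(2D,MT)$. Since $\mathbb E Me^{u^+M}<\infty$, dominated convergence shows that the difference is $o(T)$ in $L^1$.

Hölder's inequality and (E1) then give, for every $p>1$,

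$$
\liminf_{T\to\infty}T^{-1}\log\mathbb Ee^{N(f)}\ge p\,\Lambda\big((g(u)-1)/p\big).
$$

Letting $p\downarrow1$ proves Eq. (4). The divergence required in (R1) follows from $g'=g/(1-\alpha g)$.

Finally, $N((0,t])$ differs from the total size of the families rooted in $(0,t]$ by a quantity bounded in $L^1$. This uses the finite mean of $\phi$. That total size is a compound Poisson process evaluated at the independent time $\int_0^t\nu$, which obeys a central limit theorem with variance $\Lambda''(0)$. Thus (R3) holds, with variance

$$
\Lambda'(0)\,\mathbb EM^2+\Lambda''(0)(\mathbb EM)^2=\Gamma''(0).
$$

### 2. Exogenous fluctuation

Put $\kappa=2\sigma^2\tau/\mu$. When $\alpha=0$ and the mean rate is one, both inputs satisfy

$$
\Lambda(v)\le v+\kappa v^2/2. \tag{E2}
$$

For the telegraph input, this follows from

$$
\Lambda(v)=\mu v+\sqrt{(2\tau)^{-2}+\sigma^2v^2}-(2\tau)^{-1}.
$$

The same formula gives $F=1+\kappa$ and, for general $\alpha$, Eq. (11).

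For the Ornstein–Uhlenbeck input, (E2) follows from Gaussian concentration. The covariance operator has norm $2\sigma^2\tau$, and taking the positive part is a 1-Lipschitz operation that does not decrease the mean.

With $v=e^{x/2}-1$, we obtain

$$
\Gamma(x/2)-\tfrac12V(x)=\Lambda(v)-v-\tfrac12v^2\le\tfrac12(\kappa-1)v^2.
$$

If $\kappa<1$, condition (8) therefore holds for every $I$. If $\kappa>1$ for the telegraph input, then $F>2$, and $\theta(x)<1/2$ for $x$ near zero. Theorems 1 and 2 give Corollary 1.

Equation (E2) also gives $\Gamma\le(1+C\kappa)V$ on $I$, as used after Theorem 3.

### 3. Endogenous fluctuation

For a constant input, $\Lambda(v)=(1-\alpha)v$. Let $\mathbb E^*$ denote averaging over the size-biased law of $M$, which is proportional to $(\alpha e^{-\alpha})^nn^n/n!$. This law is stochastically increasing in $\alpha$, and $\mathbb E^*M=(1-\alpha)^{-2}=F$. Define

$$
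H_\alpha(u)=\mathbb E^*\frac{e^{uM}-1}M-\frac{e^{2u}-1}2\in(-\infty,\infty].
$$

For $u\in\mathcal O$, this equals $\Gamma(u)-V(2u)/2$. For $u>0$, it is increasing in $\alpha$, strictly so while finite. Put

$$
\alpha_c(r)=\sup\{\alpha:\ H_\alpha(x_+/2)<0\}.
$$

We have $e^{-2u}H_\alpha'(u)=\mathbb E^*e^{u(M-2)}-1$. This function is strictly convex, vanishes at zero, and has slope $F-2$ there. If $F\ge2$, it follows that $H_\alpha>0$ on the positive axis. If $F<2$, then $H_\alpha<0$ on the negative axis. On the positive axis, $H_\alpha$ first decreases and changes direction at most once.

Let $\alpha<\alpha_c(r)$. Then $H_{\alpha'}(x_+/2)<0$ for some $\alpha'>\alpha$. Its finiteness implies

$$
x_+/2\le\alpha'-1-\log\alpha'<\alpha-1-\log\alpha.
$$

Also, $H_\alpha(x_+/2)<0$. The preceding paragraph now gives condition (8), which proves part (a) of Corollary 2.

Let $\alpha>\alpha_c(r)$. Then $H_\alpha(x_+/2)>0$. By monotone convergence, for some $\theta<1/2$,

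$$
\mathbb E^*\frac{e^{\theta x_+M}-1}M>\theta(e^{x_+}-1).
$$

Hence $\theta(x_+)<1/2$, which proves part (b).

As $\alpha\to0$, $H_\alpha(x_+/2)\to-(\sqrt r-1)^2/2$, so $\alpha_c(r)>0$. At $\alpha=1-1/\sqrt2$ we have $F=2$ and $H_\alpha(x_+/2)>0$. By Fatou's lemma this persists for slightly smaller $\alpha$, so $\alpha_c(r)<1-1/\sqrt2$.

For each $\alpha<1-1/\sqrt2$, $H_\alpha(u)$ is negative for small $u>0$. For each $\alpha>0$, it is infinite for large $u$. These facts give the two limits in part (c).

Finally, let $\alpha$ be the right-hand side of Eq. (12). Then $\log z-\alpha(z-1)=x_+/2$ and $(1-\alpha)(z-1)=(r-1)/2$. If $0<\alpha<1/z$, these identities say that $g(x_+/2)=z$ and $H_\alpha(x_+/2)=0$. Strict monotonicity in $\alpha$ proves part (d).
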